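# Learning interaction kernels in mean-field equations from one scalar time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the radial interaction kernel of a mean-field equation is determined by the mean-square displacement of one solution released from a point. This holds in every dimension and for interactions of any strength. It also holds for other monotone radial sensors, such as a single Gaussian pixel. Two such curves separate like $e^{-a^2/(8\nu t)}$, where $a$ is the first radius at which the kernels differ. For finite-range kernels in $W^{k,\infty}$, $k>d/2$, that vanish at the origin, $n$ exact readings determine the kernel within $O(n^{-k})$. No $n$ preassigned continuous measurements can do better. The dependence on noise is logarithmic, with a sharp exponent. The main tool is a coercivity estimate, obtained by continuing the solution to a disc in complex time.

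## 1 Introduction

We consider the recovery of the radial interaction kernel $\phi$ in the mean-field equation
$$
\partial_tu=\nu\Delta u+\nabla\cdot[u\,(K_\phi*u)],\qquad u_0=\delta_0,\qquad K_\phi(x)=\phi(|x|)\frac{x}{|x|},\quad x\in\mathbb R^d, \tag{1.1}
$$
from the single scalar curve
$$
M_\phi(t)=\int_{\mathbb R^d}\chi(x)\,u_t(x)\,dx,\qquad 0<t\le T. \tag{1.2}
$$
Here $u_t=u(\cdot,t)$, and $\chi$ is a known sensor. The main example is $\chi(x)=|x|^2$, which gives the mean-square displacement. Equation (1.1) is the large-$N$ limit of the particle system
$$
dX^i_t=-\frac1N\sum_{j=1}^NK_\phi(X^i_t-X^j_t)\,dt+\sqrt{2\nu}\,dB^i_t, \tag{1.3}
$$
and (1.2) is the limit of one population average.

Lang and Lu [13] estimate $\phi$ by least squares from values of $u$ on a space-time mesh. Their $L^2$ error bounds assume a coercivity condition, and they note that a mesh becomes unaffordable in high dimension. In [14] they show that their normal operator is compact and that identifiability amounts to its strict positivity. This leaves a basic question: how much of the macroscopic density must be observed to determine the interaction?

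The other nonparametric results known to us use spatially resolved data. These include space-time measurements of the density [5, 18], particle trajectories or snapshots [2, 8, 23], a long path that explores an invariant density [19], and the responses to a family of initial data [16]. The identifiability results in [2, 8, 18] rest on deconvolving the field $K_\phi*u$, which is not available from (1.2). Scalar observations appear in [6], where the gradients of the data misfit are analyzed, but not uniqueness.

We show that no spatial resolution is needed. Suppose that the fields $K_{\phi_1},K_{\phi_2}$ lie in $H^s_{\rm loc}$ with $s>d/2$, or that both kernels are piecewise analytic, with jumps allowed. If the kernels first differ at radius $a$, then (Theorem 2.6)
$$
\limsup_{t\downarrow0}\ t\log|M_{\phi_1}(t)-M_{\phi_2}(t)|=-\frac{a^2}{8\nu}. \tag{1.4}
$$
In particular, one function of time determines one function of distance. There is no smallness, genericity or coercivity assumption.

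The result is quantitative. For finite-range kernels with $k>d/2$ bounded derivatives and $\phi(0)=0$, we prove (Theorem 3.1)
$$
\|\phi_1-\phi_2\|_{L^2}\le Cn^{-k}+C^n\max_{1\le j\le n}|M_{\phi_1}(T/j)-M_{\phi_2}(T/j)|.
$$
The rate $n^{-k}$ is optimal even when compared with $n$ direct evaluations of $\phi$ (Theorem 3.4).

Formula (1.4) is an analogue of Simon's local Borg–Marchenko theorem [21]. Our Born kernel plays the role of his $A$-amplitude. Splitting an inverse problem into a linear moment problem and a stable nonlinear step follows Daudé, Macià, Meroño and Nicoleau [7]. Both works rely on the spectral theory of a linear equation on the half-line, which has no counterpart for (1.1). Gaussian inputs were used in [4] to determine a radial nonlocal nonlinearity from a family of small-data scattering experiments. We have only one solution and cannot linearize in its amplitude. Instead, we continue it to complex times. There the data become a Laplace transform, and the nonlinear effects reduce to a positive multiplier plus a small remainder.

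Section 2 proves coercivity and identifiability and gives a reconstruction algorithm. Section 3 treats finitely many readings. Section 4 gives examples, and Section 5 discusses limitations. The estimates in complex and real time are proved in Appendices A and B.

**Notation.** Constants $c,C>0$ may change from line to line.

| Notation | Description |
|---|---|
| $\Phi(r)=\int_0^r\phi$ | interaction potential |
| $K_i,\ u^i,\ M_i$ | field, solution and data for $\phi_i$, with $K_i(0)=0$ |
| $\psi=\phi_1-\phi_2$, $\ D=M_2'-M_1'$ | differences of kernels and of data |
| $G_t(x)=(4\pi t)^{-d/2}e^{-\lvert x\rvert^2/4t}$ | heat kernel, for $\operatorname{Re}t>0$ |
| $\langle f,g\rangle=\int f\cdot g$ | bilinear pairing, without conjugation |
| $\hat f$, $\ \langle\xi\rangle$ | Fourier transform, $(1+\lvert\xi\rvert^2)^{1/2}$ |

## 2 Inference of the interaction kernel

### 2.1 The data and the error identity

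**Assumption 2.1 (Sensor).** We have $\chi(x)=c_0|x|^2+\chi_0(x)$, where $c_0\in\mathbb R$ and $\chi_0$ is a real radial Schwartz function. Moreover, $\nabla\chi(x)=2\gamma(|x|)x$ with $\gamma$ continuous and positive on $[0,\infty)$.

Both $|x|^2$ and $-e^{-|x|^2/w^2}$ qualify, for any width $w>0$.

**Assumption 2.2 (Kernel).** The kernel is measurable, $|\phi(r)|\le C(1+r)^C$, and
$$(K_\phi(x)-K_\phi(y))\cdot(x-y)\ge-C(1+|x-y|^2).$$

This covers sums of bounded fields, Lipschitz fields, and gradients of convex potentials of polynomial growth. Both assumptions hold throughout.

A *solution* is the family of laws $u_t$ of a weak solution of
$$dX_t=-(K_\phi*u_t)(X_t)\,dt+\sqrt{2\nu}\,dB_t,\qquad X_0=0,$$
with every moment bounded on $[0,T]$. For bounded $\phi$, it exists for all time and is unique [12]. For unbounded $\phi$, our statements apply to any solution.

Itô's formula gives $M_\phi'(0+)=2d\nu\gamma(0)$, so the data determine $\nu$. By rescaling time and $\phi$, we take $\nu=1$ from now on, except in the statement of Theorem 2.6. Itô's formula and the oddness of $K_\phi$ then give
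$$
u_t=G_t+\int_0^t\nabla\cdot G_{t-t'}*\big(u_{t'}\,K_\phi*u_{t'}\big)\,dt' \tag{2.1}
$$
and $M_\phi'(t)=\langle\Theta_\phi,u_t\otimes u_t\rangle$, where
$$
\Theta_\phi(x,y)=\Delta\chi(x)-\Gamma_\phi(x,y),\qquad \Gamma_\phi(x,y)=K_\phi(x-y)\cdot[c_0(x-y)+\nabla\chi_0(x)].
$$
Subtracting this identity for two kernels, we obtain
$$
D(t)=\underbrace{\langle\Gamma_\psi,u^1_t\otimes u^1_t\rangle}_{\text{direct term}}-\underbrace{\langle\Theta_{\phi_2},u^1_t\otimes u^1_t-u^2_t\otimes u^2_t\rangle}_{\text{feedback term}}. \tag{2.2}
$$
The difficulty is that $\psi$ may oscillate and that both terms involve unobserved densities. Real-variable arguments give the following lemma, proved in Appendix B.

**Lemma 2.3 (Estimates in real time).**

(i) For each solution there is $c>0$ with the following property. If $\zeta$ is a smooth compactly supported cutoff equal to $1$ on $[0,R]$, then $|M_\phi(t)-M_{\zeta\phi}(t)|\le C_\zeta e^{-cR^2/t}$.

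(ii) Let $\phi_1,\phi_2$ be bounded, supported in $[0,R]$, and equal a.e. on $[0,a]$. Then $|M_1(t)-M_2(t)|\le Ct^{-d/2}e^{-a^2/8t}$ on $(0,T]$. The constant depends on the kernels only through $a$, $R$ and a bound on their suprema.

(iii) If in addition $\psi(r)=(b+o(1))(r-a)^m$ as $r\downarrow a$, with $b\ne0$ and $m\ge0$, then $t\log|M_1(t)-M_2(t)|\to-a^2/8$.

(iv) For bounded $\phi$, the curve $M_\phi$ is real-analytic on $(0,\infty)$. For $\phi$ in a small ball of $L^\infty$ about $0$, it is holomorphic and uniformly bounded on $\{|\arg t|<\pi/4,\ |t|<2T\}$. On this sector it depends continuously on $\phi$ in the uniform norm.

### 2.2 The Born kernel and coercivity

Fix $s>d/2$ and $R,B_0>0$, and set
$$
\mathcal K=\{\phi:\ \operatorname{supp}\phi\subset[0,R],\ \|K_\phi\|_{H^s(\mathbb R^d)}\le B_0\}.
$$
Fix $0<\alpha<\min(\frac12,s-\frac d2)$, and put $p=2d/(2d-1)$. Constants in this subsection are uniform on $\mathcal K$.

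We work in the disc $\mathbb D_\Lambda=\{t:\operatorname{Re}(1/t)>\Lambda\}$, which is tangent to the imaginary axis at $0$. Define
$$
\kappa=\kappa(t)=(\operatorname{Re}t)^{-1/2},\qquad \varrho(t)=|t|\kappa^{1/2-\alpha},\qquad g_1(r)=\gamma(r/2)e^{-\Phi_1(r/2)}.
$$
Note that $c\le g_1\le C$ on $[0,R]$. The next proposition is proved in Appendix A.

**Proposition 2.4.** There is $\Lambda_0\ge\max(1,1/T)$ such that, for all $\phi_1,\phi_2\in\mathcal K$, the function $D$ extends holomorphically to $\mathbb D_{\Lambda_0}$. On this disc,
$$
\Big|D(t)-\int|x|\,(g_1\psi)(|x|)\,G_{2t}(x)\,dx\Big|\le C\varrho(t)\Big(\|K_\psi G_{2t}\|_{L^p}+\int_0^1\|K_\psi G_{2\tau t}\|_{L^p}\,d\tau\Big).
$$

We measure kernels in the Hilbert norms
$$
\|f\|_\Lambda^2=\int_0^\infty|f(r)|^2\,\omega(\sqrt\Lambda\,r)\,dr,\qquad \omega(w)=\int_w^\infty v^{2d-2}e^{-v^2/4}dv\asymp(1+w)^{2d-3}e^{-w^2/4},
$$
with inner product $\langle\cdot,\cdot\rangle_\Lambda$. On a bounded interval, each of them is equivalent to the unweighted $L^2$ norm.

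**Theorem 2.5 (Coercivity).** For each $\phi\in\mathcal K$ there is a unique function $\mathcal B_\phi$, the *Born kernel*, with $\|\mathcal B_\phi\|_{\Lambda_0}<\infty$ and
$$
M_0'(t)-M_\phi'(t)=\int|x|\,\mathcal B_\phi(|x|)\,G_{2t}(x)\,dx,\qquad 0<t<1/\Lambda_0. \tag{2.3}
$$
Here $M_0$ is the curve of the zero kernel. For $\phi_1,\phi_2\in\mathcal K$ and $\Lambda\ge\Lambda_0$, the difference $\beta=\mathcal B_{\phi_1}-\mathcal B_{\phi_2}$ satisfies
$$
\|\beta-g_1\psi\|_\Lambda\le C\Lambda^{-\alpha/4}\|\psi\|_\Lambda. \tag{2.4}
$$
Hence, after enlarging $\Lambda_0$, and with constants independent of $\Lambda\geq\Lambda_0$,
$$
\langle\beta,\psi\rangle_\Lambda\ge c\|\psi\|_\Lambda^2,\qquad \|\beta\|_\Lambda\le C\|\psi\|_\Lambda. \tag{2.5}
$$

*Proof.* Write $z=1/t=\lambda+i\eta$ and $\mathcal Lf(z)=\int_0^\infty f(r)r^de^{-zr^2/8}dr$. Then
$$\int|x|f(|x|)G_{2t}\,dx=c_dz^{d/2}\mathcal Lf(z)$$
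with $c_d>0$. In the variable $r^2/8$, the operator $\mathcal L$ is a Laplace transform, so it is injective. Plancherel's theorem gives
$$
\int_{\mathbb R}|\mathcal Lf|^2d\eta=8\pi\int_0^\infty|f|^2r^{2d-1}e^{-\lambda r^2/4}dr,\qquad \int_\Lambda^\infty\lambda^{d-3/2}\int_{\mathbb R}|\mathcal Lf|^2d\eta\,d\lambda=16\pi\|f\|_\Lambda^2. \tag{2.6}
$$

Set
$$
\mathcal R(z)=c_d^{-1}z^{-d/2}D(1/z)-\mathcal L(g_1\psi)(z),\qquad \Xi(\lambda)=\|K_\psi e^{-\lambda|x|^2/8}\|_{L^p}.
$$
Since $\varrho=|z|^{-1/2-\alpha}\lambda^{-1/4+\alpha/2}$, we have $\int\varrho^2d\eta=C\lambda^{-1/2-\alpha}$. Proposition 2.4 therefore yields
$$
\int_{\mathbb R}|\mathcal R|^2d\eta\le C\lambda^{-1/2-\alpha}\Big(\Xi(\lambda)+\int_0^1\tau^{-d/2}\,\Xi(\lambda/\tau)\,d\tau\Big)^2. \tag{2.7}
$$
Because $\psi$ is bounded, $\Xi(\lambda)\le C\lambda^{1/4-d/2}$. So (2.7) is bounded uniformly for $\lambda>\Lambda_0$. By the Paley–Wiener theorem, $\mathcal R=\mathcal LE$ for some function $E$. It is real because $\mathcal R$ is real on the real axis.

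Insert (2.7) into (2.6), apply Minkowski's inequality in $\tau$, and rescale $\lambda$. The resulting factor is $\int_0^1\tau^{-d/2}\tau^{(d-1-\alpha)/2}d\tau<\infty$, so
$$
\|E\|_\Lambda^2\le C\int_\Lambda^\infty\lambda^{d-2-\alpha}\,\Xi(\lambda)^2\,d\lambda .
$$
Let $\mu=0$ if $d=1$, and $\mu=\alpha/2$ if $d\ge2$. Hölder's inequality on $(0,R)$, with $\frac1p=\frac12+\frac{d-1}{2d}$, gives
$$\Xi(\lambda)^2\le C\int_0^R\psi^2r^{2d-2-2\mu}e^{-\lambda r^2/4}dr.$$
Substituting $v=\sqrt\lambda\,r$ and writing $w=\sqrt\Lambda\,r$, we find
$$
\|E\|_\Lambda^2\le C\Lambda^{\mu-\alpha}\int_0^R\psi(r)^2\Big[w^{2\alpha-2\mu}\int_w^\infty v^{2d-3-2\alpha}e^{-v^2/4}dv\Big]dr .
$$
The bracket is at most $\omega(w)$ for $w\ge1$, and it is bounded for $w\le1$. Thus $\|E\|^2_\Lambda\le C\Lambda^{-\alpha/2}\|\psi\|_\Lambda^2$.

Taking $\phi_2=0$ shows that $\mathcal B_{\phi_1}=g_1\phi_1+E$ satisfies (2.3). For a general pair, injectivity of $\mathcal L$ gives $\beta=g_1\psi+E$. This proves (2.4), and (2.5) follows from $c\le g_1\le C$. ∎

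We also need (2.3) in integrated form. For a radial function $f$, put
$$
\mathcal If(r)=\int_r^\infty\rho^{1-d}\int_\rho^\infty\sigma^{d-1}f(\sigma)\,d\sigma\,d\rho,\qquad \ell(f)=\int_0^\infty\beta(r)\,r^d\,\mathcal If(r)\,dr .
$$
The operator $\mathcal I$ inverts the radial Laplacian on functions that decay rapidly at infinity. If $|f|\le e^{-\Lambda_0r^2/4}$, then $r^d|\mathcal If|\le Ce^{-\Lambda_0r^2/6}$. By the Cauchy–Schwarz inequality,
$$
|\ell(f)|\le C\|\beta\|_{\Lambda_0}\sup_{r>0}e^{\Lambda_0r^2/4}|f(r)|. \tag{2.8}
$$
The heat equation gives $\int_0^tG_{2t'}\,dt'=\frac12\mathcal IG_{2t}$ for $r>0$. Hence
$$
M_2(t)-M_1(t)=\tfrac12|\mathbb S^{d-1}|\,\ell(G_{2t}),\qquad 0<t\le1/(2\Lambda_0). \tag{2.9}
$$

### 2.3 Identifiability

Call $\phi$ *piecewise analytic* if, for every $a\ge0$, it agrees on some interval $(a,a+\delta)$ with a function that is analytic near $a$.

**Theorem 2.6 (One curve determines the kernel).** Let $d\ge1$. Consider solutions of (1.1) for $(\nu_1,\phi_1)$ and $(\nu_2,\phi_2)$. Assume one of the following:

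(a) $K_{\phi_1},K_{\phi_2}\in H^s_{\rm loc}(\mathbb R^d)$ for some $s>d/2$;

(b) $\phi_1$ and $\phi_2$ are piecewise analytic.

If $M_1=M_2$ on some interval $(0,T_0)$, then $\nu_1=\nu_2$ and $\phi_1=\phi_2$ a.e. on $(0,\infty)$. For bounded kernels, it suffices that $M_1=M_2$ on a set with an accumulation point in $(0,T]$.

More precisely, let $\nu_1=\nu_2=\nu$ and $a=\sup\{r:\phi_1=\phi_2\text{ a.e. on }[0,r]\}\in[0,\infty]$. Then (1.4) holds.

*Proof.* The viscosity is read from $M'(0+)$. The statement for bounded kernels follows from the first one and Lemma 2.3(iv). So it suffices to prove (1.4) for $\nu=1$.

By Lemma 2.3(i), a cutoff at a large radius changes each curve by $O(e^{-L/t})$, with $L$ as large as we wish. This settles the case $a=\infty$. For $a<\infty$, it reduces the claim to kernels with bounded support. Lemma 2.3(ii) then gives "$\le$" in (1.4), and Lemma 2.3(iii) gives equality in case (b).

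In case (a), the truncated kernels lie in some class $\mathcal K$. Suppose that the inequality is strict. Then $|M_1-M_2|\le Ce^{-b^2/8t}$ for some $b>a$. By Fubini's theorem,
$$\ell(f)=\int_0^\infty H(r)r^{d-1}f(r)\,dr,\qquad H(r)=\int_0^r\rho^{1-d}\int_0^\rho\sigma^d\beta(\sigma)\,d\sigma\,d\rho .$$
So (2.9) gives
$$\int_0^\infty H(r)r^{d-1}e^{-zr^2/8}dr=O(e^{-zb^2/8})\quad\text{as }z\to+\infty.$$
We use a classical fact [21, Appendix 2]: if an absolutely convergent Laplace transform is $O(e^{-Lz})$ as $z\to+\infty$, then its density vanishes a.e. on $[0,L]$. Thus $H=0$ on $[0,b]$, and hence $\beta=0$ a.e. on $[0,b]$.

It follows that $\|\beta\|_\Lambda^2\le C\Lambda^de^{-\Lambda b^2/4}$ for $\Lambda\ge\Lambda_0$. For $b'<b$, (2.5) gives
$$
\omega(\sqrt\Lambda\,b')\int_0^{b'}\psi^2\,dr\le\|\psi\|_\Lambda^2\le C\Lambda^de^{-\Lambda b^2/4}.
$$
Letting $\Lambda\to\infty$ shows that $\psi=0$ on $[0,b']$. Choosing $b'>a$ contradicts the definition of $a$. ∎

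### 2.4 The algorithm

Suppose that $\phi\in\mathcal K$ and that the whole curve is known. Let $\Pi$ be the projection onto the closed convex set $\mathcal K$ in the norm $\|\cdot\|_{\Lambda_0}$.

1. Compute $\mathcal B_\phi$ from the linear equation (2.3).
2. Starting from any $\phi^{(0)}\in\mathcal K$, iterate $\phi^{(m+1)}=\Pi\big(\phi^{(m)}-h(\mathcal B_{\phi^{(m)}}-\mathcal B_\phi)\big)$.

By (2.5), each step multiplies the squared error by at most $1-2ch+C^2h^2$. For a small fixed step $h$, the iteration therefore converges geometrically from every initial guess. Exponential weights serve the same purpose in Carleman-based algorithms for wave equations [3]. All of the ill-posedness lies in the linear inversion of (2.3).

## 3 Convergence of the estimator in the number of readings

Fix an integer $k>d/2$ and $R,B_0>0$, and set
$$
\mathcal H^k=\{\phi:\ \|\phi\|_{W^{k,\infty}(0,\infty)}\le B_0,\ \phi(0)=0,\ \operatorname{supp}\phi\subset[0,R]\}.
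$$
This set lies in a class $\mathcal K$ with $s=(d+1)/2\le k$. To see this, split $K_\phi$ smoothly into pieces on the annuli $|x|\asymp2^{-j}$. After rescaling to the unit annulus, the $j$-th piece has $W^{k,\infty}$ norm $O(2^{-j})$. Its $H^s$ norm is therefore $O(2^{-j}2^{j(s-d/2)})=O(2^{-j/2})$, which is summable.

Given readings $Y_j\approx M_\phi(t_j)$ at the times $t_j=T/j$, define
$$
\widehat\phi_n\in\operatorname*{arg\,min}_{\varphi\in\mathcal H^k}\ \sum_{j=1}^n|M_\varphi(t_j)-Y_j|^2. \tag{3.1}
$$
A minimizer exists. Indeed, $\mathcal H^k$ is compact in the uniform norm, and $\varphi\mapsto M_\varphi$ is continuous by (2.2) and (B.1).

### 3.1 Error bounds for the estimator

**Theorem 3.1 (Error bounds).** There is $C=C(d,k,R,B_0,T,\chi)$ such that, for all $n\ge1$ and $\phi_1,\phi_2\in\mathcal H^k$,
$$
\|\phi_1-\phi_2\|_{L^2}\le Cn^{-k}+C^n\max_{j\le n}|M_1(t_j)-M_2(t_j)|. \tag{3.2}
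$$
If $\phi\in\mathcal H^k$ and $\max_j|Y_j-M_\phi(t_j)|\le\epsilon$, then
$$\|\widehat\phi_n-\phi\|_{L^2}\le Cn^{-k}+C^n\epsilon.$$
For small $\epsilon>0$, the choice $n=\lfloor c\log(1/\epsilon)\rfloor$ gives the error $C|\log\epsilon|^{-k}$.

*Proof.* Let $\epsilon_n$ be the maximum in (3.2), and let $x=\|\psi\|_{L^2}$. Apply Proposition 3.3 below with $\varphi=\psi\,\omega(\sqrt{\Lambda_0}\,\cdot)$. Together with (2.5) and Poincaré's inequality, this gives
$$
x^2\le C\|\psi'\|_{L^2}\,(x/n+C^n\epsilon_n). \tag{3.3}
$$
Interpolation gives $\|\psi'\|_{L^2}\le Cx^{1-1/k}$. If $x\ge Ln^{-k}$, it follows that $\|\psi'\|_{L^2}\le CL^{-1/k}nx$. For a large fixed $L$, the first term on the right of (3.3) can then be absorbed, leaving $x\le nC^{n+1}\epsilon_n$. This proves (3.2) after enlarging $C$.

By minimality, $\max_j|M_{\widehat\phi_n}(t_j)-M_\phi(t_j)|\le2\sqrt n\,\epsilon$. The remaining claims follow. ∎

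**Corollary 3.2 (One run of the particle system).** Let $\phi\in\mathcal H^k$. Start (1.3) from i.i.d. positions, independent of the noise, with $\mathbb E|X^i_0|^2\le\delta^2$. Record only the averages $Y_j=N^{-1}\sum_i\chi(X^i_{t_j})$. If $\epsilon=\delta+N^{-1/2}$ is small and $n=\lfloor c\log(1/\epsilon)\rfloor$, then
$$\mathbb E\|\widehat\phi_n-\phi\|_{L^2}\le C|\log\epsilon|^{-k}.$$

*Proof.* The field $K_\phi$ is bounded and Lipschitz. Couple each $X^i$ synchronously to a copy $\bar X^i$ of the nonlinear process started at $0$. Sznitman's Gronwall argument [22] gives $\mathbb E|X^i_t-\bar X^i_t|^2\le C\epsilon^2$ for $t\le T$. The copies are independent and $\nabla\chi$ grows at most linearly, so $\mathbb E|Y_j-M_\phi(t_j)|\le C\epsilon$. Theorem 3.1 then bounds the expected error by $Cn^{-k}+nC^{n+1}\epsilon$. ∎

### 3.2 Error in the moment problem

The times $T/j$ turn (2.9) into a Hausdorff moment problem. The next proposition says that $n$ moments resolve the Born kernel at scale $1/n$.

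**Proposition 3.3.** Let $\phi_1,\phi_2\in\mathcal K$, and let $\epsilon_n=\max_{j\le n}|M_1(t_j)-M_2(t_j)|$. For every $\varphi\in H^1_0(0,R)$,
$$
\Big|\int_0^R\beta\varphi\,dr\Big|\le C\|\varphi'\|_{L^2}\big(n^{-1}\|\beta\|_{\Lambda_0}+C^n\epsilon_n\big).
$$

*Proof.* We may assume that $n$ is large and that $\|\varphi'\|_{L^2}=1$. Put
$$y=e^{-r^2/8T}=\cos^2(\vartheta/2),\qquad j_0=\lceil2\Lambda_0T\rceil .$$
The map $r\mapsto\vartheta$ is a smooth diffeomorphism from $[0,\infty)$ onto $[0,\pi)$.

By (2.9), $|\ell(y^j)|\le C\epsilon_n$ for $j_0\le j\le n$. The coefficients of a polynomial of degree at most $n$ are bounded by $C^n$ times its supremum on $[0,1]$. Using also (2.8), we get
$$
|\ell(y^{j_0}Q)|\le C^n\epsilon_n\|Q\|_\infty,\qquad |\ell(y^{j_0}f)|\le C\|\beta\|_{\Lambda_0}\|f\|_\infty \tag{3.4}
$$
for every polynomial $Q(y)$ of degree at most $n-j_0$ and every bounded $f$.

*Step 1: approximation of $\varphi$.* Let $\zeta_n$ equal $0$ on $[0,1/n]$, equal $1$ on $[2/n,\infty)$, and be linear in between. Put $F=\zeta_n\varphi\,r^{-d}$. Hardy's inequality gives
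$$
\|\varphi-r^dF\|_{L^2}\le C/n,\qquad\|r^d\partial_rF\|_{L^2}\le C,\qquad\|F\|_\infty\le Cn^d .
$$
Regard $F$ as an even $2\pi$-periodic function of $\vartheta$, and let $|\vartheta|$ denote the distance to $2\pi\mathbb Z$.

Let $\mathcal J\ge0$ be an even trigonometric polynomial of degree at most $n/4$ with
$$\int\mathcal J=1,\qquad \int\mathcal J(h)(1+n|h|)^{d+1}dh\le C.$$
A normalized high power of a Fejér kernel has these properties. Then $P=\mathcal J*F$ is a polynomial in $y$ of degree at most $n/4$, and $\|P\|_\infty\le Cn^d$.

On the support of $F$ we have $|\vartheta|\ge c/n$, so $|\vartheta+h|\le C|\vartheta|(1+n|h|)$ there. Minkowski's inequality gives
$$
\big\||\vartheta|^d(F-P)\big\|_{L^2}\le C\big\||\vartheta|^d\partial_\vartheta F\big\|_{L^2}\int\mathcal J(h)\,|h|\,(1+n|h|)^d\,dh\le C/n .
$$
Fix a smooth cutoff $\zeta(y)$ equal to $1$ for $r\le R$ and to $0$ for $r\ge R+1$. Then $\|\varphi-r^d\zeta P\|_{L^2}\le C/n$. Since $\int\beta r^d\zeta P\,dr=\ell(\Delta(\zeta P))$, it remains to bound the last quantity.

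*Step 2: reduction to the moments.* The radial Laplacian is
$$\Delta=-\frac{\log y}{2T}(y\partial_y)^2-\frac d{4T}\,y\partial_y .$$
Hence $\Delta(\zeta P)=y^{j_0}\sum_{i=0}^2b_i(y)P^{(i)}(y)$ with fixed functions $b_i\in C^\infty[0,1]$. Markov's inequality gives $\|P^{(i)}\|_\infty\le Cn^{d+4}$. By Jackson's theorem, each $b_i$ is within $Cn^{-d-5}$ of a polynomial of degree at most $n/4$. Therefore
$$
\Delta(\zeta P)=y^{j_0}(Q+f),\qquad\deg Q\le n/2,\quad\|Q\|_\infty\le Cn^{d+4},\quad\|f\|_\infty\le C/n .
$$
The claim follows from (3.4). ∎

### 3.3 Optimality of the rates

The lower bounds use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [9], and the sign parametrization of Hobby and Rice [11]. Part (ii) is an instability result in the spirit of Mandache [17].

**Theorem 3.4 (Optimal rate of convergence).** There is $c>0$ with the following properties.

(i) For every continuous map $\mathcal M:(\mathcal H^k,\|\cdot\|_\infty)\to\mathbb R^n$, there are $\phi_1,\phi_2\in\mathcal H^k$ with $\mathcal M(\phi_1)=\mathcal M(\phi_2)$ and $\|\phi_1-\phi_2\|_{L^2}\ge cn^{-k}$.

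(ii) For every small $\epsilon>0$, there are $\phi_1,\phi_2\in\mathcal H^k$ with $\sup_{t\le T}|M_1-M_2|\le\epsilon$ and
$$\|\phi_1-\phi_2\|_{L^2}\ge c\big(|\log\epsilon|\,\log|\log\epsilon|\big)^{-k}.$$

*Proof.* (i) For $\xi\in\mathbb S^n$, divide $[0,1]$ into consecutive intervals of lengths $\xi_0^2,\dots,\xi_n^2$. Let $S_\xi=\operatorname{sign}\xi_i$ on the $i$-th interval. Let $a_j(\xi)$ be the mean of $S_\xi$ over the $j$-th of $2n$ equal cells of $[0,1]$. Each $a_j$ is odd and continuous, and $|a_j|\le1$. There are at most $n$ breakpoints, so at least $n$ of the numbers $a_j(\xi)$ equal $\pm1$.

Take disjoint smooth bumps $b_1,\dots,b_{2n}$ in $[R/2,R]$, rescaled from one profile to width $R/(4n)$ and height $cn^{-k}$. Then
$$\phi_\xi=\sum_ja_j(\xi)b_j\in\mathcal H^k,\qquad \|\phi_\xi\|_{L^2}\ge cn^{-k}.$$
The Borsuk–Ulam theorem gives $\xi$ with $\mathcal M(\phi_\xi)=\mathcal M(-\phi_\xi)$.

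(ii) Let $L=|\log\epsilon|$. The kernels $\pm\phi_\xi$ vanish on $[0,R/2]$. By Lemma 2.3(ii), their curves differ by at most $\epsilon$ for $t\le c/L$. Cover $[c/L,T]$ by $O(\log L)$ intervals $[2^{-i-1}T,2^{-i}T]$, with midpoints $\bar t_i$.

For large $n$, Lemma 2.3(iv) makes the curves holomorphic and uniformly bounded on the discs $|t-\bar t_i|\le\frac23\bar t_i$. Apply the argument of (i) to the first $m=\lceil CL\rceil$ Taylor coefficients at all the points $\bar t_i$. This uses $n\asymp L\log L$ functionals. The $i$-th interval has half-length $\bar t_i/3$, so the Schwarz lemma bounds the difference of the curves on it by $C2^{-m}\le\epsilon$. ∎

## 4 Examples

We return to the three models of [13].

**Cubic potential.** The granular media kernel $\phi(r)=3r^2$ satisfies Assumption 2.2 and belongs to both classes of Theorem 2.6. No other kernel in either class produces its mean-square displacement.

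**Opinion dynamics.** The discontinuous piecewise linear kernel is bounded and piecewise analytic. Among bounded piecewise analytic kernels, it is determined by the curve on any time window. This includes the number and positions of its jumps.

**Repulsion-attraction potentials.** Morse potentials are covered by case (b). The power-law kernel of [13] is unbounded at the origin and is not covered.

## 5 Conclusion and future work

After a point release, one scalar curve determines the radial interaction kernel in every dimension. For exact data, discarding all spatial information costs nothing in the rate per measurement. For noisy data, the accuracy is only logarithmic, and Theorem 3.4 shows that this cannot be avoided.

Several questions remain open.

- *Other initial data.* Corollary 3.2 allows an approximate point release. Some restriction is necessary: if $\hat u_0$ and $\hat K_\phi$ have disjoint supports, then $u$ solves the heat equation and carries no trace of $\phi$.
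- *Rougher kernels.* We do not know whether Theorem 2.6 holds for all bounded measurable kernels.
- *The modulus of continuity.* Our upper and lower bounds for noisy data differ by a power of $\log|\log\epsilon|$.

## Appendix A: estimates in complex time

The Gevrey weights and the Fourier supremum norm used below come from the Navier–Stokes literature [10, 15]. The use of the Wiener algebra for oscillatory Gaussian integrals is classical [1]. All kernels in this appendix lie in $\mathcal K$.

If $t\in\mathbb D_\Lambda$ with $\Lambda\ge1$, and $0<\tau\le1$, then
$$
\tau t\in\mathbb D_\Lambda,\qquad \kappa(\tau t)=\tau^{-1/2}\kappa,\qquad \kappa\ge|t|^{-1/2}\ge1,\qquad |t|\kappa\le\Lambda^{-1/2}.
$$
The last inequality supplies the small parameter. The third gives $|t|^{3/4+\alpha/2}\le\varrho(t)$.

Let $A=\{c+f:\ c\in\mathbb C,\ \hat f\in L^1\}$, with norm $|c|+(2\pi)^{-d}\|\hat f\|_{L^1}$. This is a Banach algebra on which dilations are isometries. Let $Y$ be the space with norm $\|f\|_Y=\|\hat f\|_{L^p}$. Convolution with $G_t$ is a contraction on both spaces. By Young's inequality, the Hausdorff–Young inequality and scaling,
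$$
\|fg\|_Y\le\|f\|_A\|g\|_Y,\qquad\|g\|_{L^{2d}}\le C\|g\|_Y,\qquad\|g(\tau\,\cdot)\|_Y=\tau^{-1/2}\|g\|_Y. \tag{A.1}
$$
Since $\alpha<s-d/2$, Hölder's inequality gives
$$
\|\langle\xi\rangle^\alpha\hat f\|_{L^1}+\|\langle\xi\rangle^{1/2+\alpha}\hat f\|_{L^p}\le C\|f\|_{H^s}. \tag{A.2}
$$
Consequently, if $\|f\|_{H^s}\le C$ and $|\hat v(\xi)|\le C\langle\xi/\kappa\rangle^{-1}$, then
$$
\|\nabla f*v\|_A\le C\kappa^{1-\alpha},\qquad\|\nabla f*v\|_Y\le C\kappa^{1/2-\alpha}. \tag{A.3}
$$
The convolution of two vector fields includes their dot product.

**Lemma A.1 (Continuation).** For large $\Lambda_0$, the map $t\mapsto\hat u_t(\xi)$ extends holomorphically to $\mathbb D_{\Lambda_0}$, and
$$
|\hat u_t(\xi)|\le2e^{-|\xi|/\kappa},\qquad|\hat u_t(\xi)-1|\le C\min(1,|t|\langle\xi\rangle^2).
$$

*Proof.* Write (2.1) along the segment from $0$ to $t$:
$$
\hat u_t(\xi)=e^{-t|\xi|^2}+\frac{t}{(2\pi)^d}\int_0^1e^{-(1-\tau)t|\xi|^2}\,i\xi\cdot\big[\hat u_{\tau t}*(\hat K_\phi\hat u_{\tau t})\big](\xi)\,d\tau. \tag{A.4}
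$$
Consider continuous functions of $(t,\xi)$ that are holomorphic in $t$, with the norm $\sup e^{|\xi|/\kappa(t)}|\hat u_t(\xi)|$. The first term in (A.4) has norm at most $e^{1/4}<2$.

For two inputs of norm one, the bracket is at most $\|\hat K_\phi\|_{L^1}e^{-\sqrt\tau|\xi|/\kappa}$. Since $1-\sqrt\tau\le\sqrt{1-\tau}$,
$$
|\xi|\exp\big((1-\sqrt\tau)|\xi|/\kappa-(1-\tau)|\xi|^2/\kappa^2\big)\le C\kappa(1-\tau)^{-1/2}.
$$
So the bilinear term has norm at most $C\sup|t|\kappa\le C\Lambda_0^{-1/2}$. For large $\Lambda_0$, the contraction principle gives a solution of norm at most $2$.

For real $t$, bounded solutions of (A.4) are unique by the singular Gronwall inequality. Hence this solution extends $\hat u_t$. Finally, (A.4) gives $|\hat u_t-e^{-t|\xi|^2}|\le C|t||\xi|$, which implies the second bound. ∎

**Lemma A.2 (Gaussian factorization).** For large $\Lambda_0$, we have $u_t=G_th_t$, where $t\mapsto h_t\in A$ is holomorphic on $\mathbb D_{\Lambda_0}$. With $h_0(x)=e^{-\Phi(|x|)/2}$,
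$$\|h_t\|_A\le C,\qquad \|h_t-h_0\|_Y\le C\varrho(t).$$

*Proof.* Let $W(x)=\Phi(|x|)-\Phi(R)$, which is bounded in $H^{s+1}$, and let $U_t=W*u_t$. Lemma A.1 and (A.2) give $\|U_t\|_A\le C$ and
$$
\|U_t-W\|_Y\le C|t|^{3/4+\alpha/2}\,\|\langle\xi\rangle^{3/2+\alpha}\hat W\|_{L^p}\le C\varrho(t). \tag{A.5}
$$
By (1.1), $\partial_tU=\Delta U+K_\phi*(u\nabla U)$. A direct computation shows that $\tilde u=e^{U/2}u$ solves
$$
\partial_t\tilde u=\Delta\tilde u+q\tilde u,\qquad q=\Delta U+\tfrac12K_\phi*(u\nabla U)-\tfrac14\nabla U\cdot\nabla U .
$$
The last two terms of $q$ are bounded in $A\cap Y$. This is because $\nabla U$ is bounded there and $u\nabla U$ has a bounded Fourier transform. Applying (A.3) to the first term, we get
$$\|q_t\|_A\le C\kappa,\qquad\|q_t\|_Y\le C\kappa^{1/2-\alpha}.$$

For real $t\downarrow0$, we have $\tilde u_t\to e^{W(0)/2}\delta_0$ weakly. Completing the square gives
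$$G_{(1-\tau)t}*(G_{\tau t}f)(x)=G_t(x)\,(G_{\tau(1-\tau)t}*f)(\tau x).$$
Thus Duhamel's formula for $\tilde u_t=G_tw_t$ reads
$$
w_t=e^{W(0)/2}+t\int_0^1\big(G_{\tau(1-\tau)t}*(q_{\tau t}w_{\tau t})\big)(\tau\,\cdot)\,d\tau. \tag{A.6}
$$
On bounded holomorphic $A$-valued functions, the integral operator in (A.6) has norm at most $C\sup|t|\kappa\le C\Lambda_0^{-1/2}$. A Neumann series therefore solves (A.6), with $\|w_t\|_A\le C$.

For real $t$, both $G_tw_t$ and $\tilde u_t$ are bounded in $L^1$ and solve the same linear Duhamel equation. Since $\|q_t\|_\infty\le Ct^{-1/2}$, they coincide. By analytic continuation, $u_t=G_th_t$ on the whole disc, with $h_t=e^{-U_t/2}w_t$.

From (A.1) and (A.6),
$$
\|w_t-e^{W(0)/2}\|_Y\le C|t|\int_0^1\tau^{-1/2}(\tau^{-1/2}\kappa)^{1/2-\alpha}\,d\tau\le C\varrho(t).
$$
Also, $e^{-U_t/2}-e^{-W/2}$ equals $U_t-W$ times a bounded element of $A$. Since $h_0=e^{(W(0)-W)/2}$, estimate (A.5) completes the proof. ∎

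To pass from two particles to their difference, set
$$
P_t(f,g)(x)=\int G_{t/2}(m)\,f(m+\tfrac x2)\,g(m-\tfrac x2)\,dm,\qquad P_0(f,g)(x)=f(\tfrac x2)\,g(-\tfrac x2).
$$
A change of variables gives
$$
\iint K_\psi(x-y)\cdot(G_tf)(x)\,(G_tg)(y)\,dx\,dy=\langle K_\psi G_{2t},P_t(f,g)\rangle. \tag{A.7}
$$
On plane waves, $P_t(e^{i\xi\cdot x},e^{i\eta\cdot x})=e^{-t|\xi+\eta|^2/2}e^{i(\xi-\eta)\cdot x/2}$. The multiplier has modulus at most one. It differs from one by at most $C|t|^{3/4+\alpha/2}(|\xi|^{3/2+\alpha}+|\eta|^{3/2+\alpha})$. Minkowski's inequality therefore gives
$$
\|P_t(f,g)\|_Y+\|P_t(g,f)\|_Y\le C\|f\|_Y\|g\|_A. \tag{A.8}
$$
Combined with (A.2), it also gives, for $f,g$ in a bounded subset of $\mathbb C+H^{s+1}$,
$$
\|P_t(f,g)-P_0(f,g)\|_Y\le C\varrho(t). \tag{A.9}
$$

*Proof of Proposition 2.4.* By Lemma A.2, each $u^i_t$ is holomorphic with values in $L^1$. The functions $\Theta_{\phi_i}$ are bounded. So (2.2) extends holomorphically to the disc. Write $h$ for the amplitude of $u^1$.

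*The direct term.* By (A.7), it equals $\langle K_\psi G_{2t},V_t\rangle$, where
$$V_t=c_0x\,P_t(h_t,h_t)+P_t(h_t\nabla\chi_0,h_t).$$
At $t=0$,
$$V_0(x)=\nabla\chi(x/2)\,e^{-\Phi_1(|x|/2)}=g_1(|x|)\,x .$$
The functions $h_0$ and $h_0\nabla\chi_0$ are bounded in $\mathbb C+H^{s+1}$, since this space is an algebra. Lemma A.2, (A.1), (A.8) and (A.9) yield $\|V_t-V_0\|_{L^{2d}(|x|\le R)}\le C\varrho(t)$. The exponents $p$ and $2d$ are conjugate, so the direct term is
$$
\int|x|(g_1\psi)(|x|)\,G_{2t}\,dx+O\big(\varrho(t)\|K_\psi G_{2t}\|_{L^p}\big).
$$

*The feedback term.* Fix $t$, and let $v=u^1-u^2$, which has integral zero. The feedback term equals $\langle\theta,v_t\rangle$, where
$$
\theta=\Delta\chi_0-c_0(x\cdot K_2)*(u^1_t+u^2_t)-\nabla\chi_0\cdot(K_2*u^1_t)+K_2*(u^2_t\nabla\chi_0).
$$
The Fourier transforms of $u^i_t$ and $u^2_t\nabla\chi_0$ are $O(\langle\xi/\kappa\rangle^{-1})$. So (A.3) gives $\|\nabla\theta\|_Y\le C\kappa^{1/2-\alpha}$.

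Subtracting the two equations (A.4), we obtain
$$
v_{\tau t}=t\int_0^\tau\nabla\cdot G_{(\tau-\sigma)t}*J_\sigma\,d\sigma. \tag{A.10}
$$
Here, with all functions evaluated at time $\sigma t$,
$$
J_\sigma=v\,(K_2*u^1)+u^2(K_2*v)+S_\sigma,\qquad S_\sigma=u^1(K_\psi*u^1).
$$
For a vector field $Z$, define $L_\tau Z=Z\cdot(K_2*u^1_{\tau t})-K_2*(u^2_{\tau t}Z)$. Since $K_2$ is odd,
$$
\langle L_\tau Z,v_{\tau t}\rangle=\langle Z,J_\tau-S_\tau\rangle. \tag{A.11}
$$

We claim that, for $0<\delta\le\tau$,
$$
\|\nabla G_{\delta t}*L_\tau Z\|_Y\le C\kappa\,\delta^{-1/2}\|Z\|_Y. \tag{A.12}
$$
For the first part of $L_\tau$, this follows from $\|K_2*u^1\|_A\le C$. For the second part, Hölder's inequality bounds the Fourier transform of $u^2_{\tau t}Z$ by
$$C\|\hat u^2_{\tau t}\|_{L^{2d}}\|Z\|_Y\le C\kappa^{1/2}\tau^{-1/4}\|Z\|_Y .$$
By (A.2), $\|\nabla G_{\delta t}*K_2\|_Y\le C\kappa^{1/2}\delta^{-1/4}$. Multiplying these two bounds proves (A.12).

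Now consider the adjoint equation
$$
Z_\sigma=\nabla G_{(1-\sigma)t}*\theta-t\int_\sigma^1\nabla G_{(\tau-\sigma)t}*L_\tau Z_\tau\,d\tau,\qquad0<\sigma<1 .
$$
By (A.12), its integral operator has norm at most $C|t|\kappa\le C\Lambda_0^{-1/2}$ on $L^\infty(0,1;Y)$. For large $\Lambda_0$, it has a solution with $|t|\sup_\sigma\|Z_\sigma\|_Y\le C\varrho(t)$.

Using (A.10), the adjoint equation and (A.11), we compute
$$
\begin{aligned}
\langle\theta,v_t\rangle&=-t\int_0^1\langle\nabla G_{(1-\sigma)t}*\theta,J_\sigma\rangle\,d\sigma\\
&=-t\int_0^1\langle Z_\sigma,J_\sigma\rangle\,d\sigma+t\int_0^1\langle L_\tau Z_\tau,v_{\tau t}\rangle\,d\tau=-t\int_0^1\langle Z_\tau,S_\tau\rangle\,d\tau .
\end{aligned}
$$
Fubini's theorem applies here by (A.12) and the bound $\|\hat J_\sigma\|_{L^{2d}}\le C\kappa^{1/2}\sigma^{-1/4}$, which follows from Lemma A.1.

Finally, (A.7) gives $\langle Z_\tau,S_\tau\rangle=\langle K_\psi G_{2\tau t},P_{\tau t}(Z_\tau h_{\tau t},h_{\tau t})\rangle$. By (A.1) and (A.8),
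$$
|\langle\theta,v_t\rangle|\le C\varrho(t)\int_0^1\|K_\psi G_{2\tau t}\|_{L^p}\,d\tau .\qquad∎
$$

## Appendix B: estimates in real time

We prove Lemma 2.3. Suppose that $\phi_2$ is bounded with bounded support, and put
$$I(t)=\iint|K_\psi(x-y)|\,u^1_t(x)\,u^1_t(y)\,dx\,dy.$$
Subtract the equations (2.1) as in (A.10), and apply the singular Gronwall inequality. This gives
$$
\|u^1_t-u^2_t\|_{L^1}\le C\int_0^t(t-t')^{-1/2}I(t')\,dt'. \tag{B.1}
$$
Since $\Theta_{\phi_2}$ is bounded, the same bound holds for the feedback term in (2.2).

*Proof of (i).* Assumption 2.2 gives $x\cdot K_\phi(x-y)\ge x\cdot K_\phi(-y)-C(1+|x|^2)$. Integrating in $y$, we get $x\cdot(K_\phi*u_t)(x)\ge-C(1+|x|^2)$.

Let $m_j(t)=\mathbb E|X_t|^{2j}$. Itô's formula gives $m_j'\le Cj^2m_{j-1}+Cjm_j$. By induction, $m_j(t)\le j!\,(Ct)^je^{Cjt}$. Hence $\mathbb Ee^{c|X_t|^2/t}\le2$ on $(0,T]$ for some $c>0$.

Now take $\phi_1=\phi$ and $\phi_2=\zeta\phi$. Then $\psi$ grows polynomially and vanishes on $[0,R]$. So $I(t)$ and the direct term are at most $C_\zeta e^{-cR^2/t}$, with $c$ independent of $R$. The claim follows from (B.1) and (2.2).

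*Proof of (ii).* For a bounded drift $b=K_\phi*u$, we have
$$
ce^{-C|x|}G_t(x)\le u_t(x)\le Ce^{C|x|}G_t(x),\qquad 0<t\le T. \tag{B.2}
$$
Sharper bounds are given in [20]; we include a short proof. By Girsanov's theorem, $u_t(x)/G_t(x)$ is the mean of $\exp(-\frac12\int b\cdot dX-\frac14\int|b|^2dt')$ over the Brownian bridge from $0$ to $x$. The bridge satisfies
$$dX=\frac{x-X}{t-t'}\,dt'+\sqrt2\,d\tilde B,\qquad \int_0^t\frac{|x-X|}{t-t'}\,dt'\le|x|+\sqrt{2t}\int_0^1\frac{|B^\circ_\tau|}{1-\tau}\,d\tau,$$
where $B^\circ$ is a standard bridge. The last integral has Gaussian tails, by Minkowski's inequality. So the exponent is bounded in modulus by $C|x|$ plus a variable with uniformly bounded exponential moments. This gives the upper bound in (B.2), and Jensen's inequality gives the lower bound.

For $|x|\le R$, (B.2) implies
$$
\int u_t(m+\tfrac x2)u_t(m-\tfrac x2)\,dm\asymp G_{2t}(x),\qquad\int|m|\,u_t(m+\tfrac x2)u_t(m-\tfrac x2)\,dm\le C\sqrt t\,G_{2t}(x). \tag{B.3}
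$$
Thus $I(t)\le Ct^{-d/2}e^{-a^2/8t}$. For $a>0$, this bound is increasing near $t=0$, so (B.1) and (2.2) give the claim. For $a=0$, the claim is immediate.

*Proof of (iii).* Let $I_1(t)=\int|x|\,|\psi(|x|)|\,G_{2t}\,dx$. The hypothesis on $\psi$ gives $t\log I_1(t)\to-a^2/8$. For each $\delta>0$, the region $|x|>a+\delta$ contributes $o(I_1)$.

The direct term equals $\frac12\iint K_\psi(x-y)\cdot(\nabla\chi(x)-\nabla\chi(y))\,u^1_t(x)u^1_t(y)\,dx\,dy$. Since $\chi$ has bounded third derivatives,
$$
\tfrac12\big(\nabla\chi(x)-\nabla\chi(y)\big)=\gamma(|x-y|/2)\,(x-y)+O(|x+y|\,|x-y|).
$$
By (B.3), for small $t$ the direct term has a fixed sign and modulus at least $cI_1(t)$. It suffices to show that the feedback term is $o(I_1)$, and then to integrate (2.2).

If $a>0$, then $I\le CI_1$ and $I_1$ is increasing near $0$. So (B.1) bounds the feedback term by $C\sqrt t\,I_1$.

If $a=0$, then $I_1\asymp t^{(m+1)/2}$ and $I\le Ct^{m/2}$, so $\|u^1_t-u^2_t\|_{L^1}\le CI_1$. We may subtract the constant $\Delta\chi(0)$ from $\Theta_{\phi_2}$, which leaves a bounded function of size $O(|x|+|y|)$. By (B.2), each solution has mass $O(e^{-c/\sqrt t})$ outside the ball of radius $t^{1/4}$. Hence the feedback term is $O(t^{1/4}I_1)$.

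*Proof of (iv).* Use the norm $\|\mu\|=\int(1+|x|)\,d|\mu|$ on complex measures. For $|\arg t|<\pi/4$ and $|t|<2T$,
$$
\|G_t*\mu\|\le C\|\mu\|,\qquad\|\nabla G_t*\mu\|\le C|t|^{-1/2}\|\mu\|,\qquad\|\mu\,(K_\phi*\mu')\|\le C\|\phi\|_\infty\|\mu\|\|\mu'\|.
$$
Restart (2.1) at any $t_0\ge0$, and integrate along rays. Picard iteration converges on the sector $\{|\arg(t-t_0)|<\pi/4,\ |t-t_0|<\rho\}$ whenever $\rho\le2T$ and $\sqrt\rho\,\|\phi\|_\infty\|u_{t_0}\|$ is small. The limit is bounded, holomorphic in $t$, and Lipschitz in $\phi\in L^\infty$.

Since $|\Theta_\phi(x,y)|\le C(1+|x|)(1+|y|)$, the same properties hold for $M_\phi'$, and hence for $M_\phi$. Varying $t_0$ gives real analyticity. Taking $t_0=0$ and $\rho=2T$ gives the statement for small kernels. ∎
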